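# Faster, Output-Sensitive Approximation Schemes for Geometric Hitting Set Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ points and $m$ geometric objects, the geometric hitting set problem asks for the fewest points that meet every object. Mustafa and Ray gave a $(1+\epsilon)$-approximation in time $mn^{O(\epsilon^{-2})}$ for half-spaces in $\mathbb R^3$ and for $r$-admissible regions in the plane, which include pseudo-disks. For both classes we give a Las Vegas algorithm with the same guarantee and expected running time
$$(mn)^{O(1)}\left(\frac{\min\{n,m\}}{\epsilon\cdot \mathrm{OPT}}\right)^{O(\epsilon^{-1}\log^2(1/\epsilon))},$$
where OPT is the size of a smallest hitting set. The exponent is nearly linear in $1/\epsilon$, and the base shrinks as the optimum grows. The algorithm reads only the incidence matrix. It applies to every range space whose restrictions all have supports excluding a fixed minor.

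**Keywords** Hitting sets · Approximation schemes · Planar supports · Separators · Reweighting · Treewidth

## 1 Introduction

A range space $(P,\mathcal D)$ consists of a set $P$ of $n$ points and a family $\mathcal D$ of $m\ge1$ non-empty subsets of $P$, its *ranges*. A *hitting set* is a subset of $P$ that meets every range, and OPT denotes the smallest size of one. In geometric instances the ranges are cut out of $P$ by objects such as disks or half-spaces. Computing OPT is NP-hard already for unit disks, so one looks for approximations.

Brönnimann and Goodrich [5] obtained constant factors from small $\epsilon$-nets. Mustafa and Ray [17] then showed that local search with exchanges of $O(\epsilon^{-2})$ points gives a factor of $1+\epsilon$ for half-spaces in $\mathbb R^3$ and for $r$-admissible regions in the plane. Their running time is $mn^{O(\epsilon^{-2})}$, and they asked whether the exponent can be lowered to $O(\epsilon^{-1})$. Their analysis has since been extended to covering and domination with non-piercing regions [19] and to set cover with regions of bounded piercing degree [4]. A sharper analysis of the same algorithm cannot answer the question, since Jartoux and Mustafa [9] proved that exchanges of size $\Omega(\epsilon^{-2})$ are necessary.

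Other methods do better when more geometry is available. Shifting gives the exponent $O(\epsilon^{-1})$ for piercing unit disks (see [6]). Voronoi separators find a cover by $k$ disks with exponent $O(\sqrt k)$ [14]. Both rely on distances, which a general family of $r$-admissible regions does not provide. On the negative side, the Exponential Time Hypothesis rules out an exponent $O(\epsilon^{-\gamma})$ with $\gamma<1$ for domination in unit disk graphs [13], a special case of our problem.

### 1.1 Our Contributions

**A Smaller Exponent and a Smaller Base** We improve the running time of [17] in two ways, for all the objects treated there:

- The exponent drops from $O(\epsilon^{-2})$ to $O(\epsilon^{-1}\log^2(1/\epsilon))$.
- The base $n$ can be replaced by $\min\{n,m\}/(\epsilon\cdot\mathrm{OPT})$, at the price of a polynomial factor whose degree does not depend on $\epsilon$.

**Theorem 1.1** *Let $(P,\mathcal D)$ be induced by half-spaces in $\mathbb R^3$ or by an $r$-admissible set of regions in the plane, and let $N=\min\{n,m\}$. Given the incidence matrix and $0<\epsilon\le 1/2$, a randomized algorithm always returns a hitting set of size at most $(1+\epsilon)\mathrm{OPT}$. Its expected running time is at most*
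$$(mn)^{O(1)}\left(\frac{N}{\epsilon\cdot\mathrm{OPT}}\right)^{O(\epsilon^{-1}\log^2(1/\epsilon))},$$
*and also at most $mn^{O(\epsilon^{-1}\log^2(1/\epsilon))}$. The hidden constants are absolute.*

In particular, when $\mathrm{OPT}\ge N^{1-o(1)}$, the running time for each fixed $\epsilon$ is a polynomial of degree independent of $\epsilon$. The exponent misses the one asked for in [17] by a factor $\log^2(1/\epsilon)$. Unlike local search, the algorithm is randomized.

**Corollary 1.2** *The same bounds hold for covering $m$ points by the fewest regions from an $r$-admissible set of $n$ regions. They also hold, with $m=n$, for minimum dominating set in the intersection graph of such a set.*

The algorithm rests on one separator theorem. After putting $O(\delta^{-1}\log(2/\delta))$ points into the solution, we can split the remaining ranges into balanced parts that share only a $\delta$ fraction of the points, measured by any prescribed weights. On large instances we let the parts pay separately for shared points. On small instances we guess which shared points the optimum uses.

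Several ingredients come from earlier work. We use the separator theorem of Korhonen and Lokshtanov [10], which extends one of Lee [11], and we count edges by the sampling method of Clarkson and Shor [7]. The reweighting is of the kind used in [5]. Its goal, that each point is rarely shared, is akin to Dvořák's fractional fragility [8]. Recursing on guessed separators is the approach of [1, 14, 16]. Banik, Raman and Ray [4] combine a net for the large ranges with a separator for the small ones in their analysis of local search.

**Combinatorial Bounds on Treewidth** As a by-product we obtain an analogue of Baker's decomposition [3]. For the same range spaces, one can choose $\delta n+1$ or fewer points so that the ranges they miss form an instance of treewidth $O(\delta^{-1}\log^2(1/\delta))$. This gives a hitting set of size $\mathrm{OPT}+O(n(\log\log n)^2/\log n)$ in expected polynomial time.

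**Organization** Sect. 2 proves Theorem 1.1 and Corollary 1.2. Sect. 3 contains the treewidth bound.

## 2 A Faster $(1+\epsilon)$-approximation Scheme for Range Spaces with Supports

Logarithms are to base 2. The *trace* of a range $D$ on a set $W$ is $D\cap W$. A *support* of $W$ is a graph on $W$ in which every non-empty trace induces a connected subgraph. Fix an integer $h\ge3$. All constants below may depend on $h$.

**Support Condition** A range space $(P,\mathcal D)$ satisfies the support condition if every $W\subseteq P$ has a support with no $K_h$ minor.

For disks, the Delaunay triangulation of $W$ is such a support with $h=5$. The algorithm never computes a support. We use three consequences of the condition.

(a) It survives deleting points and deleting ranges. It also survives making copies of a point, since further copies can be attached to one copy as leaves.

(b) Every two-element trace on $W$ is an edge of the support. Hence there are at most $c_0|W|$ such traces for a constant $c_0$ [12], and the VC-dimension is less than $h$. By the Sauer–Shelah lemma and the bound on the dual VC-dimension [15], there are $(n+1)^{O(1)}$ distinct ranges. Likewise, the points fall into $(m+1)^{O(1)}$ classes according to the ranges containing them.

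(c) A hitting set of size at most $2\,\mathrm{OPT}$ can be found in polynomial time. The red-blue edges of a support form the graph needed in the analysis of local search [17], and that analysis holds for graphs with a forbidden minor [2].

**Theorem 2.1** *The conclusion of Theorem 1.1 holds for every range space satisfying the support condition, with constants depending only on $h$.*

All range spaces satisfy the support condition until this theorem is proved.

**Dividing a Range Space** Put $g=2^{10}$. A *division* of a range space $(V,\mathcal A)$ consists of subsets $L,V_1,\dots,V_g$ of $V$ such that every range missing $L$ is contained in some $V_i$. We assign each such range to one $V_i$ containing it, obtaining the *children* $(V_i,\mathcal A_i)$. The *boundary* $\partial$ is the set of points lying in at least two of the $V_i$. If $B$ hits $\mathcal A$, then $B\cap V_i$ hits $\mathcal A_i$.

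**Theorem 2.2** *Let $w_1,w_2,w_3$ be non-negative weights on $V$ and let $0<\delta\le1$. In expected time polynomial in the input size and $1/\delta$, one can find a division with $|L|=O(\delta^{-1}\log(2/\delta))$ such that, for all $i$ and $j$,*
$$w_j(\partial)\le\delta\, w_j(V)\qquad\text{and}\qquad w_j(V_i)\le w_j(V)/2 .$$

A graph $F$ is an *induced minor* of $G$ if it arises from $G$ by deleting vertices and contracting edges. The proof needs the following result.

**Theorem 2.3** (Korhonen and Lokshtanov [10]) *Fix a graph $F$. Let $G$ have at least two vertices and not contain $F$ as an induced minor. Then there is a set of $O(\sqrt{|E(G)|})$ vertices whose removal leaves two sides with no edge between them, each having at most $2|V(G)|/3$ vertices. A randomized algorithm finds such a set in polynomial time.*

The output can be checked, so by repetition we may assume that the algorithm always succeeds and runs in expected polynomial time. We take $F$ to be $K_h$ with every edge replaced by a path of five edges. Write $N_G[\cdot]$ for closed neighborhoods in $G$.

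**Claim 2.4** *Let $G$ be a graph whose vertices are copies of points of $V$. Suppose that for each edge $e=vw$ some range $D_e$ contains $v$ and $w$ and no vertex outside $N_G[v]\cup N_G[w]$. Then $F$ is not an induced minor of $G$.*

*Proof* Suppose it is. Then there are disjoint connected vertex sets $X_z$, for $z\in V(F)$, two of which are joined by an edge exactly when their indices are adjacent in $F$. Write $X(Z)=\bigcup_{z\in Z}X_z$. Let $W=X(V(F))$, and let $\Gamma$ be a support of $W$ with no $K_h$ minor.

For a connected set $Z\subseteq V(F)$, let $Z^+$ be the union of $X(Z)$ and the traces $D_e\cap W$ over all edges $e$ of $G[X(Z)]$. The graph $G[X(Z)]$ is connected and each trace is connected in $\Gamma$, so $Z^+$ is connected in $\Gamma$. By the hypothesis,
$$X(Z)\subseteq Z^+\subseteq X(N_F[Z]).$$

Let $z_1,\dots,z_h$ be the original vertices of $K_h$, and put $Y_i=(N_F[z_i])^+$. This set meets only those $X_z$ with $z$ at distance at most two from $z_i$. Hence the $Y_i$ are disjoint.

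Let $\Pi$ be the five-edge path from $z_i$ to $z_j$. The connected set $\Pi^+$ meets $Y_i$ and $Y_j$, so it contains a path of $\Gamma$ between them whose interior avoids both. That interior lies in the sets $X_z$ of the two middle vertices of $\Pi$. It therefore avoids every other $Y_l$ and the interiors of the paths chosen for other pairs. This gives a $K_h$ minor in $\Gamma$, a contradiction. $\square$

*Proof of Theorem 2.2* Scale each $w_j$ to total weight 1, first replacing it by uniform weights if it is zero. Let $M=\lceil C\delta^{-2}\log(2/\delta)\rceil$ for a large constant $C$. Form a set $U$ containing $1+\lfloor M|V|\sum_j w_j(p)\rfloor$ copies of each $p\in V$, and call its members *elements*. Then $u=|U|$ lies between $3M|V|$ and $4M|V|$. Consequently,
$$\text{a set of points with at most } s \text{ copies in total has each weight at most } 4s/u. \tag{1}$$

Order $U$ uniformly at random as $p_1,\dots,p_u$, and call the first $M$ elements *leaders*. Put $a_i=\min\{i-1,M\}$. Define a graph $H$ on $U$ by joining $p_i$ and $p_j$, for $i<j$, if some range contains both and none of $p_1,\dots,p_{a_i}$. The definition gives two facts.

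(i) If a range contains a leader, its first leader is adjacent to all its other elements.

(ii) If a range contains no leader, its elements are pairwise adjacent.

Fix $i<j$ and condition on the set $W=\{p_1,\dots,p_{a_i},p_i,p_j\}$. The pair $\{p_i,p_j\}$ is a uniformly random pair in $W$, and it is an edge only if it is a trace on $W$. By (a) and (b), this has probability at most
$$c_0(a_i+2)\Big/\binom{a_i+2}{2}=\frac{2c_0}{a_i+1}.$$

Let $\lambda=\lceil u/M\rceil\le 2u/M$. Build a graph $G$ with $\lambda$ *twins* for each leader and one twin for each other element. Two twins are adjacent exactly when they belong to distinct elements that are adjacent in $H$. Then $G$ has at most $3u$ vertices, and its expected number of edges is at most
$$3u\cdot2c_0\Big(\lambda\sum_{i=1}^M\frac1i+\frac{u}{M+1}\Big)=O\Big(\frac{u^2\log M}{M}\Big).$$
We redraw the order until the number of edges is at most twice this bound.

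Claim 2.4 applies to $G$. Indeed, let $v$ and $w$ be adjacent twins of $p_i$ and $p_j$ with $i<j$, and let $D$ be a range witnessing this edge. Either $p_i$ is the first leader of $D$, or $D$ has no leader. In both cases the twins of all other elements of $D$ are adjacent to $v$. The twins of $p_i$ are adjacent to $w$.

Apply Theorem 2.3 to $G$, and recursively to every side with more than $u/16$ vertices. Ten levels suffice, since $3(2/3)^{10}<1/16$. We obtain at most $g$ mutually non-adjacent *parts*, each with at most $u/16$ vertices. The number of removed vertices is $\sigma=O(u\sqrt{(\log M)/M})$, which is at most $\delta u/16$ if $C$ is large enough.

Call an element *cut* if all its twins were removed. Assign every other element to a part containing one of its twins. Adjacent uncut elements are then assigned to the same part. Let $L$ consist of the points underlying the cut leaders, so that
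$$|L|\le\sigma/\lambda\le\delta M/16=O(\delta^{-1}\log(2/\delta)).$$
Let $V_i$ consist of the points all of whose copies are cut or assigned to part $i$.

Consider a range that misses $L$. If it contains a leader, its first leader is uncut, and by (i) all its uncut elements are assigned to one part. If it contains no leader, the same follows from (ii). A range contains all copies of its points, so this range lies in some $V_i$.

Finally, all copies of a boundary point are cut. Thus $\partial$ has at most $\sigma\le\delta u/16$ copies, and each $V_i$ has at most $u/16+\sigma\le u/8$. The weight bounds follow from (1). $\square$

**Instances with a Small Hitting Set** We want a division whose boundary contains few points of an unknown optimum $R$. It should also split the set $S$ of points guessed earlier, so that no child has to remember many of them. One short list of divisions serves all $R$ and $S$.

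**Lemma 2.5** *Let $|V|=n$, let $B\subseteq V$ have size $b$, and let $1\le t<b$. In expected time $n^{O(\log b)}(|\mathcal A|+1)^{O(1)}$ one can list $n^{O(\log b)}$ divisions, each satisfying*
$$|L|=O\big((b/t)\log b\big),\qquad |B\cap\partial|\le t,\qquad |B\cap V_i|\le b/2\ \text{ for all } i. \tag{2}$$
*For any $R,S\subseteq V$ with $|R|\le b$, some listed division also satisfies*
$$|R\cap\partial|\le3t,\qquad |S\cap V_i|\le\tfrac23|S|\ \text{ for all } i. \tag{3}$$

*Proof* Put $\delta=t/b$ and start with weights $y\equiv z\equiv1$. A step applies Theorem 2.2 to $y$, $z$ and the indicator of $B$, producing a division that satisfies (2). It is followed by a *move*. Move $0$ doubles $y$ on $\partial$, and move $i\ge1$ doubles $z$ on $V_i$.

Explore all sequences having at most $b\log n$ zero moves and at most $13\log n$ other moves, and list the division computed after each sequence. A sequence is determined by its length and by the positions and names of its non-zero moves. Their number is therefore $(O(gb))^{O(\log n)}=n^{O(\log b)}$.

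Given $R$ and $S$, follow this rule. Make move $0$ if $|R\cap\partial|>3t$. Otherwise make a move $i$ with $|S\cap V_i|>\frac23|S|$, and stop if there is none.

After $a\ge1$ zero moves, some point of $R$ has had $y$ doubled at least $3ta/b=3\delta a$ times, while $y(V)\le n(1+\delta)^a\le n2^{2\delta a}$. Hence $a\le\delta^{-1}\log n\le b\log n$. After $a'\ge1$ other moves, some point of $S$ has had $z$ doubled at least $2a'/3$ times, while $z(V)\le n(3/2)^{a'}$. Hence $a'\le13\log n$. The rule thus stops at an explored sequence, and the division there satisfies (3). $\square$

The next claim bounds the cost of dividing repeatedly.

**Claim 2.6** *Let $|B|\le k$, where $k\ge2$. Divide a range space recursively, using a division satisfying (2) for the set $B\cap V$ whenever $b=|B\cap V|>2gt$, and stopping otherwise. The sets $L$ have total size $O(|B|\log^2k/t)$.*

*Proof* Write $s_+=\max\{s,0\}$. At a divided node, the numbers $b_i=|B\cap V_i|$ satisfy $b_i\le b/2$ and $\sum_i b_i\le b+gt$. It follows that
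$$\sum_i(b_i-gt)_+\le b-gt.$$
Use the first inequality if at most one term is positive, and the second otherwise. So the sum of $(b-gt)_+$ over any level of the recursion is at most $|B|$. A divided node has $b\le2(b-gt)$, so each level contributes $O(|B|\log k/t)$ points. At most $\log k$ levels contain divided nodes. $\square$

**Lemma 2.7** *Suppose we are given a range space with $n$ points and $m$ ranges, a hitting set $B$ with $|B|\le k$, where $k\ge2$, and an integer $t\ge\log^2k$. A hitting set of size $\mathrm{OPT}+O(|B|\log^2k/t)$ can be found in expected time $m^{O(1)}(n+1)^{O(t)}$.*

*Proof* Build a tree of range spaces with the given one at its root. A node $(V,\mathcal A)$ is a leaf if $|B\cap V|\le2gt$. Otherwise apply Lemma 2.5 with $B\cap V$, and attach the children of every listed division. The depth is at most $\log k$, so the tree has $(n+1)^{O(\log^2k)}$ nodes.

For each node and each $S\subseteq V$ with $|S|\le9t$, we compute a set $X(S)$ hitting the ranges of $\mathcal A$ that miss $S$. Let $\mathrm{opt}(S)$ be the smallest size of such a set, and note that $\mathrm{opt}(S)\le|B\cap V|$. At a leaf we find a smallest set by exhaustive search.

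At any other node we try every listed division and every $C\subseteq\partial$ with $|C|\le3t$ for which all the sets $S_i=(S\cup C)\cap V_i$ have size at most $9t$. We keep the smallest of the sets
$$L\cup C\cup\bigcup_iX_i(S_i),$$
where the subscript refers to the $i$th child. Each candidate is feasible, because a range missing $S\cup L\cup C$ belongs to some $\mathcal A_i$ and misses $S_i$. The total time is as stated.

To bound the size, let $R$ attain $\mathrm{opt}(S)$. Take a listed division satisfying (3), and let $C=R\cap\partial$. Then $|S_i|\le6t+3t$, so this choice is tried. A range of $\mathcal A_i$ that misses $S_i$ misses both $S$ and $C$, and hence contains a point of $R\cap(V_i\setminus\partial)$. These subsets of $R$ are disjoint from each other and from $C$. Therefore
$$|C|+\sum_i\mathrm{opt}_i(S_i)\le\mathrm{opt}(S),$$
and so
$$|X(S)|-\mathrm{opt}(S)\le|L|+\sum_i\big(|X_i(S_i)|-\mathrm{opt}_i(S_i)\big).$$
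Unroll this inequality from the root with $S=\emptyset$. The leaves contribute zero, and Claim 2.6 bounds the sum of the terms $|L|$. $\square$

**Reducing to Small Instances** A *decomposition* of $(P,\mathcal D)$ consists of a set $L\subseteq P$ and *pieces* $(V,\mathcal A)$. The families $\mathcal A$ partition the ranges missing $L$, and each range of a piece lies inside its set $V$. Pieces without ranges are discarded, so there are at most $m$ pieces. If a point $p$ lies in $s$ pieces, its *excess* is $x(p)=\max\{s-1,0\}$.

**Lemma 2.8** *For $0<\epsilon\le1/2$ there is $k=\Theta(\epsilon^{-3})$ with the following property. Given a hitting set $B$, a probability distribution $\nu$ on $P$ and non-negative weights $y$, one can find in expected polynomial time a decomposition such that*

1. *$|L|\le\epsilon|B|$;*
2. *every piece has $|B\cap V|\le k$ and $\nu(V)\le k/|B|$;*
3. *the sum of $|B\cap V|$ over the pieces is at most $4|B|$;*
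4. *$\sum_p y(p)x(p)\le\epsilon\,y(P)$.*

*Proof* Let $k$ be the least power of two above $C'\epsilon^{-3}$, for a large constant $C'$. Define $\mu(V)=|B\cap V|+|B|\nu(V)$, so that $\mu(P)=2|B|$.

Start with the single piece $(P,\mathcal D)$, and run rounds $j=\lceil\log(2|B|)\rceil$ down to $j=\log k+1$. Before round $j$, every piece has $\mu(V)\le2^j$. In round $j$, apply Theorem 2.2 with weights $\mu,y$ and $\delta_j=2^{-j/2}$ to each piece with $\mu(V)>2^{j-1}$. Replace that piece by its children, and add the set $L$ of its division to the global set $L$. At the end every piece has $\mu(V)\le k$, which is property 2.

Round $j$ multiplies each of the sums $\sum\mu(V)$ and $\sum y(V)$ over the pieces by at most $1+g\delta_j$. Since $\sum_j\delta_j\le3/\sqrt k$, neither sum ever exceeds twice its initial value when $C'$ is large. This gives property 3.

It also shows that round $j$ divides at most $4|B|/2^{j-1}$ pieces. Each adds $O(j2^{j/2})$ points to $L$, so $|L|=O(|B|\log k/\sqrt k)$. The number of pieces containing a point grows only when the point is on the boundary of a division, and then by less than $g$. Hence
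$$\sum_p y(p)x(p)\le g\sum_j\delta_j\cdot2y(P)\le\frac{6g}{\sqrt k}\,y(P).$$
Properties 1 and 4 follow for large $C'$. $\square$

*Proof of Theorem 2.1* Remove repeated ranges, and use (c) to compute a hitting set $B$ with $|B|\le2\,\mathrm{OPT}$. If $n\le m$, let $\nu$ be uniform on $P$. Otherwise choose one point in each range and let each choice contribute $1/m$ to $\nu$. By property 2, a piece has at most $kN/\mathrm{OPT}$ points in the first case, and at most $kN/\mathrm{OPT}$ ranges in the second.

Starting with $y\equiv1$, apply Lemma 2.8 a total of $T=\lceil m\epsilon^{-1}\ln(2n)\rceil$ times. After each application, multiply every $y(p)$ by $1+x(p)/m$. By property 4, the final total weight is at most $n\exp(\epsilon T/m)\le\exp(2\epsilon T/m)$. Since $1+s\ge2^s$ for $0\le s\le1$, the $T$ excesses of any one point sum to at most $2\epsilon T/\ln2\le3\epsilon T$.

Let $R$ be an optimal hitting set. By averaging, one of the $T$ decompositions has $\sum_{p\in R}x(p)\le3\epsilon\,\mathrm{OPT}$. The set $R\cap V$ hits the ranges of the piece $(V,\mathcal A)$. So the optima of the pieces of that decomposition sum to at most $(1+3\epsilon)\mathrm{OPT}$.

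Now treat every piece of every decomposition as follows. Keep one point from each class of points lying in the same ranges of the piece, preferring a point of $B$. This preserves the optimum, and the surviving points of $B$ still form a hitting set. Then apply Lemma 2.7 with $t=\lceil\epsilon^{-1}\log^2k\rceil$.

For each decomposition, $L$ together with the solutions of its pieces is a hitting set. We return the smallest of these. By properties 1 and 3, its size is at most
$$\epsilon|B|+(1+3\epsilon)\mathrm{OPT}+O(\epsilon|B|)=(1+O(\epsilon))\mathrm{OPT}.$$
Dividing $\epsilon$ by a constant at the start gives the required factor.

By (b), each instance passed to Lemma 2.7 has $(kN/\mathrm{OPT})^{O(1)}$ points. Since $k=O(\epsilon^{-3})$ and $t=O(\epsilon^{-1}\log^2(1/\epsilon))$, the first time bound follows. Each instance also has at most $n$ points, and only $(n+1)^{O(1)}$ ranges remain once repetitions are removed. This gives the second bound. $\square$

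It remains to check the support condition for our geometric objects.

**The Scheme for an $r$-admissible Set of Regions** A family of closed Jordan regions is *$r$-admissible* if the boundaries of any two members $s,s'$ cross at most $r$ times, and both $s\setminus s'$ and $s'\setminus s$ are connected. The second requirement says that the family is *non-piercing*.

Raman and Ray [19], extending Pyrga and Ray [18], proved the following. For any two finite non-piercing families $\mathcal B$ and $\mathcal R$, there is a planar graph on $\mathcal B$ in which the members meeting any one region of $\mathcal R$ induce a connected subgraph. Either family may be a set of points.

Taking $\mathcal B$ to be any subset of the points gives the support condition with $h=5$, and hence the planar case of Theorem 1.1. Taking $\mathcal B$ to be any subset of the regions, and $\mathcal R$ to be the points or all the regions, gives Corollary 1.2.

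**The Scheme for Half-Spaces in $\mathbb R^3$** As in [17], we put a point $o\in P$ into the solution and discard it along with the half-spaces containing it. We show that the remaining range space satisfies the support condition with $h=5$. A small perturbation of the half-spaces and the points puts the points in general position without changing any incidence.

Let $W\subseteq P\setminus\{o\}$. If $|W|\le3$, use the complete graph. Otherwise let $K$ be the convex hull of $W\cup\{o\}$. It is covered by the tetrahedra spanned by $o$ and the facets not containing $o$. Start with the planar graph formed by the vertices and edges of $K$. For each $p\in W$ inside $K$, choose one of these tetrahedra containing $p$, and join $p$ to the three corners of its facet. Adding a vertex whose neighbors form a triangle creates no $K_5$ minor. Finally, delete $o$ if it is a vertex.

Let $D$ be a half-space missing $o$. The vertices of a convex polytope that lie in a half-space induce a connected subgraph of its edge graph. If an inner point $p$ lies in $D$, then so does a corner of its tetrahedron, because the complement of $D$ is convex. That corner is not $o$, so it is a neighbor of $p$. Thus $D\cap W$ is connected.

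We apply Theorem 2.1 for each of the $n$ choices of $o$ and keep the best result. Some choice belongs to an optimal solution, which gives the approximation factor. Every choice that leaves at least one range leaves an optimum of at least $\max\{1,\mathrm{OPT}-1\}\ge\mathrm{OPT}/2$, which gives the running time. This completes the proof of Theorem 1.1.

## 3 Combinatorial Bounds on Treewidth via Divisions

A *tree decomposition* of a family of ranges is a tree of point sets, called *bags*, such that every range lies in a bag and the bags containing any one point form a subtree. Its *width* is the largest size of a bag minus one.

**Theorem 3.1** *Let $(P,\mathcal D)$ satisfy the support condition and let $0<\delta\le1/2$. In expected polynomial time one can find a set $L$ of at most $\delta n$ points, and a tree decomposition of width $O(\delta^{-1}\log^2(1/\delta))$ of the ranges missing $L$.*

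*Proof* Apply Lemma 2.8 with $\epsilon=\delta$, $B=P$, uniform $\nu$ and $y\equiv1$. At most $\delta n$ points have positive excess. Add them to $L$, and remove from the pieces the points of $L$ and the ranges they hit. The pieces are now disjoint and have at most $k$ points each, so we may treat them separately and join the resulting trees arbitrarily.

Put $t=\lceil\delta^{-1}\log^2k\rceil$. Divide each piece recursively, carrying a set $S\subseteq V$ that is initially empty. If $|V|\le2gt$, stop and use $V$ as the bag. Otherwise apply Theorem 2.2 with parameter $t/|V|$ to the uniform weights and the indicator of $S$. Add the set $L$ of this division to the global set $L$, use $S\cup\partial$ as the bag, and pass $(S\cup\partial)\cap V_i$ to the $i$th child.

By induction $|S|\le2t$, so every bag has $O(t)$ points. Every range missing the final $L$ lies in the bag of a leaf. A point descends along a single branch until it first lies on a boundary. From there on, it is in the bags of exactly those descendants whose sets $V$ contain it. A point that is never on a boundary lies in at most one bag. We therefore have a tree decomposition.

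By Claim 2.6 with $B=V$ for each piece, the recursion adds $O(n\log^2k/t)=O(\delta n)$ points to $L$. Dividing $\delta$ by a constant finishes the proof. $\square$

*Remark* The width is optimal up to the logarithmic factors. Let the ranges be the edges of a large square grid. For small $\delta$ and $|L|\le\delta n$, some subgrid of side $\Theta(1/\delta)$ has half of its rows and half of its columns free of $L$. These rows and columns form a graph of treewidth $\Omega(1/\delta)$.

**Corollary 3.2** *For the range spaces of Theorems 1.1 and 2.1, a hitting set of size $\mathrm{OPT}+O(n(\log\log n)^2/\log n)$ can be found in expected polynomial time.*

*Proof* For half-spaces, first put an arbitrary point $o$ into the solution, as in Sect. 2. For large $n$, apply Theorem 3.1 with $\delta=(\log\log n)^2/\log n$. The width is $O(\log n)$, so dynamic programming over the subsets of the bags finds a smallest hitting set of the remaining ranges in polynomial time. Add $L$ to it. $\square$

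## 4 Future Work

Two logarithmic factors separate our exponent from $O(\epsilon^{-1})$. One comes from the harmonic sum in the proof of Theorem 2.2, and would disappear if that theorem held with $|L|=O(1/\delta)$. The other comes from paying for a set $L$ on every level of the recursion in Claim 2.6. We do not know how to remove either under the support condition alone.

Randomness enters only in Theorem 2.2, through the order of the elements and the algorithm of [10]. A deterministic version of that theorem would make all our algorithms deterministic. We have also made no attempt to reduce the factor $(mn)^{O(1)}$. It would be interesting to make it near-linear in $m+n$ when the objects are given geometrically.
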